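# A MIXTURE OF TWO TREES CAN LEAD BAYESIAN INFERENCE TO ANY PHYLOGENY

Claude

*Autonomous unpublished manuscript*

Bayesian phylogenetic analyses often fit one tree to data that come from several. We ask which trees the posterior can then settle on, and we prove that there is no restriction. For any two topologies on $n$ species, there are two genes, both evolving on the first topology and differing only by a prescribed factor in overall rate, whose combined posterior concentrates on the second. A standard Markov chain reaches that tree in $O(n^3)$ steps from every starting point. The reason is an exact law for long-branch attraction: near a star tree with short edges, any unmodeled rate variation makes the posterior concentrate on the Huffman tree of the negative logarithms of the terminal edge lengths. A second construction, in which the two genes are not proportional, reaches any prescribed tree with polynomially many characters.

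**1. Introduction.** Molecular data sets usually combine genes, or sites, that evolved in different ways. When a single tree is fitted to such data, the posterior distribution need not reflect any of the processes that generated them.

Mossel and Vigoda [9] showed that a mixture of two trees on five species can make the usual Markov chains exponentially slow. Their example has two reassuring features. The modes of the posterior are the two generating trees. Also, the failure is visible, since runs from different starting points disagree, a point stressed by Ronquist et al. [11].

We ask how much of this reassurance is general. *Given the topologies of the two generating trees, on which trees can the posterior concentrate?* One might expect the answer to lie near the generating trees, or at least to keep the groups on which they agree.

We prove that every tree is possible. This holds even if the two generating trees have the same topology, all edges are short and one gene merely evolves one percent faster than the other. Moreover, the Markov chain converges rapidly, so independent runs agree on the wrong tree.

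It is well known that mixtures can make likelihood inconsistent. Chang [2] proved this for rate variation, Kolaczkowski and Thornton [6] observed it in simulations with two sets of edge lengths, and Štefankovič and Vigoda [15] proved it for two nearly equal sets. Roch and Steel [10] proved it for concatenated gene trees. These works exhibit particular wrong trees on a few species.

For general $n$, the known results concern mixtures that imitate another distribution exactly. Steel, Székely and Hendy [14] showed that all topologies can produce one common distribution if each is given its own rate distribution. In the binary model, mixtures of unboundedly many star trees fill a set of full dimension [7]. With two components, however, exact imitation is very limited. In the binary model, a mixture on one topology can imitate a different tree [8], but only at the distance of one nearest-neighbor interchange [7]. For DNA models it cannot do so at all [1]. Our results show that these limits do not extend to the tree that the posterior selects.

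1.1. *Formal statement of results for the binary model.* Let $n\ge4$, and let $\Omega$ be the set of unrooted trees with $n$ labeled leaves and internal degree 3. An edge is *terminal* if it meets a leaf. For edge lengths $\mathbf l\ge0$, we write $\mathbf l(i)$ for the length of the terminal edge at leaf $i$.

In the Cavender–Farris–Neyman (CFN) model, one vertex receives a uniform bit, and an edge of length $t$ flips the bit with probability $(1-e^{-2t})/2$. The resulting assignment to the leaves is a *character*. Its distribution is denoted by $\mu_{T,\mathbf l}$.

The data $\mathbf D=(D_1,\dots,D_N)$ are independent characters from a distribution $\mathcal D$. Given a prior density $\Psi$, the posterior probability $\Pr(T\mid\mathbf D)$ is proportional to
$$w(T)=\int\prod_{j=1}^N\mu_{T,\mathbf l}(D_j)\,\Psi(T,\mathbf l)\,d\mathbf l .$$
Adapting a definition from [9], we call the prior $(\varepsilon,b)$-*regular*, where $0<\varepsilon<1$, if $\Psi(T,\mathbf l)\ge\varepsilon$ whenever all edge lengths are at most $b$.

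We consider Metropolis–Hastings chains on $\Omega$. With proposal kernel $G$, the probability of moving from $T$ to $T'\neq T$ is
$$\min\{G(T,T'),\;G(T',T)\,w(T')/w(T)\}.$$
We call this a $p$-*chain* if $G(T,T')\ge p$ whenever $T$ and $T'$ differ by one subtree pruning and regrafting (SPR) move. The usual SPR chain proposes a uniform edge, side and regrafting edge, so it has $p=1/(8n^2)$. The usual tree-bisection-reconnection chain has $p$ of order $n^{-3}$. The mixing time $T_{\rm mix}$ is the time needed to come within total variation distance $1/4$ of the posterior from the worst starting tree.

THEOREM 1. *Let $T_1,S\in\Omega$ be arbitrary, let $b>0$ and let $r\ge0$ with $r\ne1$. There are edge lengths $\mathbf l$ on $T_1$, all in $(0,b)$, and a constant $c>0$ such that the following holds for*
$$\mathcal D=\tfrac12(\mu_{T_1,\mathbf l}+\mu_{T_1,r\mathbf l}).$$
*For every $(\varepsilon,b)$-regular prior and all sufficiently large $N$, with probability at least $1-e^{-cN}$ over the data,*
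$$\Pr(S\mid\mathbf D)\ge1-e^{-cN},$$
*and the SPR chain satisfies $T_{\rm mix}\le72n^3$.*

1.2. *General mutation models.* Let $\mathcal A$ be a finite alphabet with at least two letters, and let $Q$ be a rate matrix on $\mathcal A$. An edge of length $t$ has transition matrix $P_t=\exp(tQ)$. The same $Q$ is used to generate and to analyze the data.

ASSUMPTION 1. The off-diagonal entries of $Q$ are positive, $Q$ is reversible with respect to a distribution $\pi$, and the root state has distribution $\pi$.

This covers the CFN, Jukes–Cantor, Kimura and general time-reversible models. We record some elementary consequences. With $q=\max_\alpha|Q_{\alpha\alpha}|$, we have, entrywise,
$$P_{t+s}\ge e^{-qs}P_t\qquad(s,t\ge0).\tag{1}$$
Off-diagonal entries of $P_t$ are at most $qt$. For $t\le1$ they are of order $t$, and the diagonal entries are of order 1.

Let $-\kappa$ be the largest nonzero eigenvalue of $Q$. Let $v=(v_1,\dots,v_\nu)$ be an orthonormal basis of its eigenspace in $L^2(\pi)$. For some $\sigma\in(0,1/2]$,
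$$P_t(\alpha,\beta)/\pi_\beta=1+e^{-\kappa t}\langle v(\alpha),v(\beta)\rangle+O(e^{-(1+\sigma)\kappa t}).\tag{2}$$
For a distribution $\mu$ on characters, put $\Gamma_{ij}(\mu)=\mathbf E_\mu[v_1(x_i)v_1(x_j)]$. If $d(i,j)$ is the distance between leaves $i$ and $j$ in $(T,\mathbf l)$, then
$$\Gamma_{ij}(\mu_{T,\mathbf l})=e^{-\kappa d(i,j)}.\tag{3}$$

1.3. *Statement of the general theorems.* A *random rate* is a nonconstant random variable $R\ge0$ with all moments finite. Examples are two genes with different rates, a proportion of invariable sites, and gamma-distributed rates.

Give each leaf $i$ a weight $\omega_i>0$. Write $\omega(A)=\sum_{i\in A}\omega_i$, and let $W$ be the total weight. An edge $e$ divides the leaves into two *sides*. Let $\omega(e)$ be the smaller of their weights.

DEFINITION 2. *Huffman's algorithm* [5] starts from the partition of the leaves into singletons. While there are at least four blocks, it merges the two lightest. We call $\omega$ *generic* if the lightest pair is unique at each step and every $\omega_i$ is less than $W/2$. In that case, let $C_1,\dots,C_{n-3}$ be the blocks created, in order. The *Huffman tree* $\mathrm{Huf}(\omega)\in\Omega$ is the tree whose internal edges cut off these sets.

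THEOREM 3. *Let $Q$ satisfy Assumption 1, let $R$ be a random rate, let $\omega$ be generic and let $b>0$. Let $T_1\in\Omega$ be any tree, with edge lengths $\mathbf l_1$ that depend on a parameter $a\to0$ and satisfy*
$$\mathbf l_1(i)=a^{\omega_i}\ \text{ for each leaf } i,\qquad \mathbf l_1(e)=o(a^{\omega(e)})\ \text{ for each internal edge } e.\tag{4}$$
*Let $\mathcal D=\mathbf E\,\mu_{T_1,R\mathbf l_1}$. For every sufficiently small $a$ there is $c>0$ such that the following holds. For every $(\varepsilon,b)$-regular prior, every $p$-chain and all sufficiently large $N$, with probability at least $1-e^{-cN}$,*
$$\Pr(\mathrm{Huf}(\omega)\mid\mathbf D)\ge1-e^{-cN}\qquad\text{and}\qquad T_{\rm mix}\le 9n/p.$$

The limiting tree does not depend on $T_1$, $Q$ or $R$. For $n=4$ the theorem says that the two longest terminal edges are joined. This is the long-branch attraction that Felsenstein [3] discovered for parsimony. Lemma 6 below shows that every tree is a Huffman tree, so Theorem 1 holds for every $Q$ and every random rate.

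REMARK 4. Take the first tree of [9], namely $((12),3),(45)$. Give leaves $1,\dots,5$ the terminal lengths $a^2,a^3,a^4,a^3,a^2$, and give the internal edges length $a^6$. Under any random rate, for small $a$, the posterior concentrates on $((15),3),(24)$. This is the second tree of [9], although it now generates none of the data.

Theorem 3 is asymptotic, and the number of characters it needs may be enormous. The next theorem shows that the phenomenon also occurs at polynomial scale.

THEOREM 5. *Let $Q$ satisfy Assumption 1 and let $0<\lambda<1$. There is a constant $C$ such that, for all $n\geq4$ and all $T_1,T_2,S\in\Omega$, there are edge lengths $\mathbf l_1,\mathbf l_2$ in $[n^{-C},C\log n]$ with the following properties. Let the prior be $(\varepsilon,C\log n)$-regular, let $N\ge n^C\log(2/\varepsilon)$ and put $\eta=\exp(-N/n^C)$.*

1. *If $\mathcal D=\lambda\mu_{T_1,\mathbf l_1}+(1-\lambda)\mu_{T_2,\mathbf l_2}$, then $\Pr(S\mid\mathbf D)\ge1-\eta$ with probability at least $1-\eta$.*
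2. *If $\mathcal D=\mu_{T_k,\mathbf l_k}$ for $k=1$ or $2$, then $\Pr(T_k\mid\mathbf D)\ge1-\eta$ with probability at least $1-\eta$.*
3. *All internal edges of the two trees have the same length, and $|\mathbf l_1(i)-\mathbf l_2(i)|\le1/n$ for each leaf $i$.*

Taking $T_1=T_2$ gives two almost identical genes. Each alone identifies the true tree, and together they identify any tree we choose. Theorem 5 makes no claim about mixing times.

**2. Proof of the Huffman theorem.** We begin with the combinatorial fact, which is close to Gallager's sibling property of Huffman codes [4].

LEMMA 6. *Every $S\in\Omega$ equals $\mathrm{Huf}(\omega)$ for some generic $\omega$.*

PROOF. Root $S$ at an internal vertex, and give its three branches the weights $4,5,6$. We maintain a partition of the leaves into clades of distinct weights, in which every nonsingleton block weighs less than twice the lightest block.

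Take the heaviest nonsingleton block, of weight $z$. Replace it by its two child clades, with weights $z/2\pm\eta$. For small $\eta>0$ these two are strictly lighter than all other blocks. The invariant persists, because the other nonsingleton blocks weigh less than $z$.

Continue until all blocks are singletons. Huffman's algorithm undoes these steps in reverse order, and every leaf weighs at most $6<15/2$. □

We next study the expected log-likelihoods
$$L(T,\mathbf l)=\sum_x\mathcal D(x)\log\mu_{T,\mathbf l}(x),\qquad L(T)=\sup_{\mathbf l\ge0}L(T,\mathbf l).$$
Maximizing $L$ is the same as minimizing the divergence $\mathrm{KL}(\mathcal D\|\mu_{T,\mathbf l})$. As in [9, 16], we expand for short edges. Here the differences between trees lie far below the leading terms, so we work with the derivatives $\partial_e=\partial/\partial\mathbf l(e)$.

Through Lemma 11, $\mathcal D$ is as in Theorem 3, trees may have internal degrees larger than 3, and constants may depend on everything except $a$. We let $a\to0$ along a sequence and pass to subsequences freely. This suffices to prove an inequality for all small $a$.

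Call a nonempty set $A$ of leaves *light* if $\omega(A)<W/2$. All singletons are light. So is each $C_k$, since it is the unique lightest pair among at least four blocks. For $\alpha\ne\beta$, let $(\alpha,A,\beta)$ be the character equal to $\beta$ on $A$ and to $\alpha$ elsewhere. For any character $x$, put
$$\omega(x)=\min_\alpha\omega(\{i:x_i\ne\alpha\}).$$
A *history* of $x$ is an extension of $x$ to all vertices. An edge is *mutated* if its endpoints receive different states.

OBSERVATION 7. *If $J$ is the set of mutated edges in a history of $x$, then $\sum_{e\in J}\omega(e)\ge\omega(x)$. If $x=(\alpha,A,\beta)$ with $A$ light, the histories attaining equality correspond to the partitions of $A$ into sides of edges. In such a history the state changes from $\alpha$ to $\beta$ on each of these edges, and nowhere else.*

To see this, root the tree at a vertex whose removal leaves components of weight at most $W/2$. Then $\omega(e)$ is the weight of the set $A_e$ of leaves below $e$. The sets $A_e$, $e\in J$, cover the leaves that differ from the root, which gives the inequality. For $x=(\alpha,A,\beta)$, equality forces the root to have state $\alpha$ and these sets to partition $A$.

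Let $M_k=\mathbf ER^k$. The distribution $\mathcal D$ has full support, and the constant character $\alpha$ has probability tending to $\pi_\alpha$. Moreover, for all $x$ and all light $A$,
$$\mathcal D(x)=O(a^{\omega(x)}),\qquad \mathcal D(\alpha,A,\beta)\sim\pi_\alpha M_{|A|}Q_{\alpha\beta}^{|A|}a^{\omega(A)}.\tag{5}$$
Indeed, given $R$, a history on $T_1$ has probability at most $\prod_{e\in J}qR\,\mathbf l_1(e)$. Observation 7 then gives the first estimate. By (4), the only history that contributes to the second at leading order mutates exactly the terminal edges of $A$. Dominated convergence gives its contribution.

Call edge lengths $\mathbf l$ on a tree $T$ *admissible* if $\mathbf l(e)=O(a^{\omega(e)})$ for all edges and $\mathbf l(i)\ge ca^{\omega_i}$ for all leaves, with $c>0$. We may then assume that the limits $\xi_e=\lim\mathbf l(e)/a^{\omega(e)}$ exist. For light $A$ and $y>0$, define
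$$p_A(y)=\sum_J\prod_{e\in J}(\xi_ey),\qquad f_A(y)=\frac{M_{|A|}\,y^{|A|}}{p_A(y)},$$
where $J$ ranges over the sets of edges whose light sides partition $A$. The polynomial $p_A$ has nonnegative coefficients and degree $|A|$. Hence $f_A$ is positive and nondecreasing.

Put $\bar q=\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}$. Choose a pair $\alpha\neq\beta$ with probability $\pi_\alpha Q_{\alpha\beta}/\bar q$, and let $Y=Q_{\alpha\beta}$.

LEMMA 8. *For admissible lengths, $\mathcal D(x)/\mu_{T,\mathbf l}(x)=O(1)$ for all $x$, and $\partial_eL(T,\mathbf l)=O(1)$ for all $e$. If $e$ has a light side $A$, then*
$$\partial_eL(T,\mathbf l)\to\bar q\,(\mathbf Ef_A(Y)-1).\tag{6}$$

PROOF. Write $\mu=\mu_{T,\mathbf l}$. Let $\alpha$ attain the minimum defining $\omega(x)$. The history with all internal states equal to $\alpha$ shows that $\mu(x)\ge c'a^{\omega(x)}$. By (5), $\mathcal D/\mu$ is bounded, and hence so is
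$$\partial_eL=\sum_x\frac{\mathcal D(x)}{\mu(x)}\,\partial_e\mu(x).$$

As $\mathbf l\to0$, the derivative $\partial_e\mu(x)$ tends to $\pi_\alpha Q_{\alpha\beta}$ if $x$ equals $\alpha$ on one side of $e$ and $\beta$ on the other, where $\alpha=\beta$ is allowed. It tends to 0 for all other $x$. On constant characters, $\mathcal D/\mu\to1$. By Observation 7,
$$\mu(\alpha,A,\beta)\sim\pi_\alpha\, p_A(Q_{\alpha\beta})\,a^{\omega(A)},$$
so $\mathcal D/\mu\to f_A(Q_{\alpha\beta})$ on this character. Summing gives (6). □

LEMMA 9. *For every tree $T$ and all small $a$, the supremum $L(T)$ is attained. Any sequence of maximizers is admissible along a subsequence.*

PROOF. Consider the admissible lengths that equal $a^{\omega_i}$ on terminal edges and 0 elsewhere. Their divergence from $\mathcal D$ tends to 0, since $\mathcal D/\mu$ is bounded and tends to 1 on constant characters. By Pinsker's inequality and (3), all length vectors that do at least as well tend to 0, uniformly. Thus a maximizer $\mathbf l$ exists, and $\mathbf l\to0$.

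Write $\mu=\mu_{T,\mathbf l}$, which has full support, and put
$$\rho=\mathcal D/\mu,\qquad g_e=\partial_e\mu+q\mu.$$
By (1), $g_e\ge0$. The first-order conditions for a maximum read
$$\sum_x\rho(x)g_e(x)\le q,\quad\text{with equality if }\mathbf l(e)>0.$$
Let $X_e$ be the set of nonconstant characters that are constant on both sides of $e$. The limits of $\partial_e\mu$ computed above used only $\mathbf l\to0$, and $\rho\to1$ on constant characters. Therefore
$$\rho(x)=O(1)\quad\text{for every edge } e \text{ and every } x\in X_e,\tag{7}$$
$$\sum_{x\text{ nonconstant}}\rho(x)g_e(x)\to\bar q\quad\text{if }\mathbf l(e)>0.\tag{8}$$
Also, $t|P_t'|=O(P_t)$ entrywise for $t\le1$, so
$$\mathbf l(e)g_e(x)=O(\mu(x)).\tag{9}$$

Pass to a subsequence on which the order of the lengths is fixed and every ratio $\mathbf l(e)/a^{\omega(A)}$ converges in $[0,\infty]$. Call $e$ *long* if $\mathbf l(e)/a^{\omega(e)}\to\infty$. Let $\ell$ be the largest length of a long edge, with $\ell=0$ if there is none. We claim that, for some $c>0$,
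$$\ell=O(a^{\omega_i})\quad\Longrightarrow\quad\mathbf l(i)\ge ca^{\omega_i}.\tag{10}$$

To prove this, let $x=(\alpha,\{i\},\beta)$. By (5) and (7), $\mu(x)\ge c'a^{\omega_i}$. A history of $x$ with at least two mutated edges has probability $o(a^{\omega_i})$. If one of these edges is long, this holds because the probability is $O(\ell)\cdot o(1)$. Otherwise it follows from the strict inequality in Observation 7. The one remaining history has probability $O(\mathbf l(i))$, which proves (10).

If there is no long edge, (10) shows that $\mathbf l$ is admissible. Suppose instead that $e$ is long, with $\mathbf l(e)=\ell$. Let $x$ be nonconstant. There are two cases.

- If $a^{\omega(x)}=o(\ell)$, then $\rho(x)g_e(x)=O(\mathcal D(x)/\ell)\to0$ by (9) and (5). This case includes all of $X_e$, where $\omega(x)=\omega(e)$.
- Otherwise $\ell=O(a^{\omega(x)})$. Let $\alpha$ attain the minimum defining $\omega(x)$. Every leaf with $x_i\ne\alpha$ has $\omega_i\le\omega(x)$, so (10) applies to it. Hence $\rho(x)=O(1)$, as in Lemma 8. Since $x\notin X_e$, we have $g_e(x)\to0$.

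Thus the sum in (8) tends to 0, a contradiction. □

Let $F_k$ be the tree whose internal edges cut off exactly $C_1,\dots,C_k$. So $F_0$ is the star and $F_{n-3}=\mathrm{Huf}(\omega)$. We show that the next Huffman edge always improves the fit, and that all competing edges together improve it by less.

LEMMA 10. *For $0\le k<n-3$, we have $L(F_{k+1})\ge L(F_k)+ca^{\omega(C_{k+1})}$ with $c>0$.*

PROOF. Let $\mathbf l$ maximize $L(F_k,\cdot)$. Regard it as a length vector on $F_{k+1}$ that vanishes on the new edge. We name edges by their light sides.

Suppose that $C=C_j$, with $j\le k+1$, was formed by merging $A$ and $B$. Every side properly contained in $C$ lies in $A$ or in $B$, so
$$p_C(y)=p_A(y)p_B(y)+\xi_Cy.$$
If $\xi_C=0$ and $\mathbf Ef_A(Y)=\mathbf Ef_B(Y)=1$, then
$$\mathbf Ef_C(Y)=\frac{M_{|A|+|B|}}{M_{|A|}M_{|B|}}\,\mathbf E[f_A(Y)f_B(Y)]>1.\tag{11}$$
Here we used Chebyshev's association inequality twice. The expectation on the right is at least 1 because $f_A$ and $f_B$ are nondecreasing. The ratio of moments exceeds 1 because $R$ is not constant.

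We claim that $\mathbf Ef_A(Y)=1$ for every edge $A$ of $F_k$. Terminal edges have positive length by Lemma 9, so for them this follows from (6) and optimality. For $C_j$ with $j\le k$ we use induction on $j$. Optimality gives $\mathbf Ef_{C_j}(Y)\le1$, so (11) forces $\xi_{C_j}>0$. The edge therefore has positive length, and its derivative vanishes. This proves the claim.

Hence (11) applies to $C=C_{k+1}$. Give this edge length $\xi a^{\omega(C)}$, with $0\le\xi\le1$, and keep the other lengths fixed. The limit (6) holds along every convergent sequence of values of $\xi$, so it is uniform in $\xi$. It is continuous in $\xi$ and positive at 0. Thus $\partial_CL$ is bounded below by a positive constant on a fixed interval $0\le\xi\le\xi_0$. Integrating proves the lemma. □

For $T\in\Omega$, let $k(T)$ be the largest $k$ such that $C_1,\dots,C_k$ are all sides of edges of $T$.

LEMMA 11. *For all sufficiently small $a$ and all $T,T'\in\Omega$, if $k(T)<k(T')$ then $L(T)<L(T')$.*

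PROOF. Let $k=k(T)$, so that $T$ refines $F_k$. Each side of an additional edge $e$ is a union of at least two of the blocks present after $k$ merges. Neither side is $C_{k+1}$. Since the lightest pair is unique, $\omega(e)>\omega(C_{k+1})$.

Start from a maximizer on $T$ and shrink the additional edges to length 0. By Lemma 9, their total length is $o(a^{\omega(C_{k+1})})$, and the lengths stay admissible with the same constants. By Lemma 8 the derivatives stay bounded. Together with Lemma 10, this gives
$$L(T)\le L(F_k)+o(a^{\omega(C_{k+1})})<L(F_{k+1})\le L(T').\qquad\square$$

We now pass from expectations to data. The next lemma is quantitative because it will also be used in Section 3.

LEMMA 12. *There is $C=C(Q)$ such that the following holds for every distribution $\mathcal D$ on $\mathcal A^n$, every $(\varepsilon,b)$-regular prior and every $0<\gamma<\min\{1,b\}$. If $N\ge(n/\gamma)^C\log(2/\varepsilon)$, then with probability at least $1-\exp(-(\gamma/n)^CN)$,*
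$$L(T,\mathbf l)-\gamma\le N^{-1}\log w(T)\le L(T)+\gamma$$
*for all $T\in\Omega$ and all $\mathbf l$ with entries in $[0,b-\gamma]$.*

PROOF. Let $\tau=\gamma/(8n(q+1))$. By (2), there is a multiple $\Lambda=O(\log(1/\tau))$ of $\tau$ such that $P_t\le e^\tau P_\Lambda$ for $t\ge\Lambda$. Obtain $\mathbf l^+$ from $\mathbf l$ by rounding each entry up to a positive multiple of $\tau$ and capping it at $\Lambda$. By (1), pointwise,
$$\log\mu_{T,\mathbf l}-\gamma/4\le\log\mu_{T,\mathbf l^+}\le\log\mu_{T,\mathbf l'}+\gamma/4\qquad\text{for }\mathbf l'\in\mathbf l^++[0,\tau]^{2n-3}.$$

There are $\exp(O(n\log(1/\tau)))$ pairs $(T,\mathbf l^+)$, and each has $|\log\mu_{T,\mathbf l^+}|=O(n\log(1/\tau))$. By Hoeffding's inequality, with the stated probability, the sample mean of $\log\mu_{T,\mathbf l^+}$ is within $\gamma/4$ of $L(T,\mathbf l^+)$ for all of them.

On this event the likelihood on $T$ is everywhere at most $e^{N(L(T)+\gamma/2)}$, which gives the upper bound. On the box $\mathbf l^++[0,\tau]^{2n-3}$ the likelihood is at least $e^{N(L(T,\mathbf l)-3\gamma/4)}$. If $\mathbf l\le b-\gamma$, this box has prior mass at least $\varepsilon\tau^{2n}\ge e^{-\gamma N/4}$. This gives the lower bound. □

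PROOF OF THEOREM 3. Fix $a$ so small that Lemma 11 holds and all maximizers have entries below $b/2$. Choose $\gamma<\min\{1,b/2\}$ so that the gaps in Lemma 11 are at least $4\gamma$. On the event of Lemma 12,
$$w(T)/w(T')\le e^{-2\gamma N}\quad\text{whenever }k(T)<k(T').$$
Put $\eta=|\Omega|e^{-2\gamma N}$. The tree $S=\mathrm{Huf}(\omega)$ is the only one with $k(S)=n-3$, so its posterior probability is at least $1-\eta$.

The chain acquires the edges of $S$ one at a time, as in the argument of Štefankovič and Vigoda [16] for data from a single tree. Let $T\ne S$ and $k=k(T)$, and let $C_{k+1}$ be formed from the blocks $A$ and $B$. All blocks present after $k$ merges are pendant subtrees of $T$. Pruning $A$ and regrafting it onto the edge that cuts off $B$ keeps each of them intact and creates $C_{k+1}$.

So each step from $T\neq S$ increases $k(T)$ with probability at least $p$. Each step from any tree decreases it with probability at most $\eta$. The expected time until the chain reaches $S$ or makes a decreasing step is thus at most $n/p$. By Markov's inequality, at time $t=\lceil8n/p\rceil$ the chain is at $S$ with probability at least $7/8-t\eta$. Its distance from the posterior is then at most $1/8+(t+1)\eta$, which is below $1/4$ for large $N$. □

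PROOF OF THEOREM 1. Choose $\omega$ by Lemma 6. Apply Theorem 3 with $R$ uniform on $\{1,r\}$ and with internal edges of length $a^W$. □

REMARK 13. The generating tree entered the proof only through (5) and full support. Theorem 3 therefore also holds if the topology is chosen at random jointly with $R$, by a law independent of $a$, provided each topology satisfies (4). In particular, it applies to mixtures of two different trees.

**3. Proof of the polynomial theorem.** We perturb a star tree in two opposite directions, as Štefankovič and Vigoda [15] did for four and five species. With long terminal edges, maximizing the likelihood becomes a least squares problem. We first show that this problem can have any tree as its solution.

3.1. *A least squares problem.* A rooted binary tree *carries* a function $h$ on pairs of leaves if $h_{ij}$ depends only on the last common ancestor of $i$ and $j$, and does not decrease as that ancestor moves away from the root. A function carried by some tree is a *height function*. We use three elementary facts about these ultrametrics (see [12] for background).

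- If $h_{ij}\ne h_{jk}$, then $h_{ik}=\min\{h_{ij},h_{jk}\}$.
- Truncating $h$ to an interval gives a function carried by the same tree.
- If all heights within a set $A$ exceed all heights between $A$ and its complement, then $A$ is a clade of every tree carrying $h$.

Given weights $u_i>0$ and numbers $y_i$, write $u(A)=\sum_{i\in A}u_i$ and
$$\mathrm{Cost}(h)=\sum_{i<j}u_iu_j(y_i+y_j-h_{ij})^2.$$

PROPOSITION 14. *Let $K=30$. For every rooted binary tree $S$ with $m$ leaves, there are $u_i\in[m^{-K},1]$ and $y_i\in[0,2]$, with $\max u_i=1$ and $\sum u_i\le2$, such that the following holds. If the cost of a height function $h$ is within $m^{-4K}$ of the minimum over all height functions, then $S$ is the only tree carrying $h$.*

PROOF. We use induction on $m$, along the heavy paths of Sleator and Tarjan [13]. For $m=1$, take $u=1$ and $y=0$.

For $m\ge2$, walk down from the root, always entering a largest child, until a leaf $o$ is reached. Let $B_1,B_2,\dots$ be the clades hanging from this path, starting at the root. We call them *groups*. Put
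$$\rho_s=|B_s|/m\in[1/m,1/2],\qquad c_s=1+\rho_1+\dots+\rho_{s-1}+\rho_s/2.$$
Set $u_o=1$ and $y_o=0$. On $B_s$, take the values $u',y'$ that induction gives for the subtree on $B_s$, and set
$$u_i=\rho_s^Ku_i',\qquad y_i=c_s+\rho_s^Ky_i'.$$
Then $u(B_s)\le2\rho_s^K$, and $y_i\in[c_s,c_s+2\rho_s^K]\subset[1,2]$ on $B_s$. Since $\sum\rho_s<1$, the stated bounds on $u$ and $y$ hold.

Let $h$ be within $\gamma=m^{-4K}$ of the minimum. Call $z_k=h_{ko}$ the *position* of the leaf $k\ne o$. To *regraft* a set $B\not\ni o$ at $z$, we choose a height function on $B$ with values at least $z$, and put
$$h_{ko}=z,\qquad h_{kj}=\min\{z,z_j\}\qquad(k\in B,\ j\notin B\cup\{o\}).$$
This hangs $B$ from the path to $o$ at height $z$, so the result is a height function. No regrafting can lower the cost by more than $\gamma$.

*Step 1: rough bounds.* Truncating $h$ to $[0,4]$ increases no term of the cost. Since $u_iu_j\ge m^{-2K}>\gamma$, all values of $h$ must lie in $[-1,5]$. Any height in this range gives a residual of absolute value at most 5. Regrafting $\{k\}$ at $y_k$ now shows that
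$$(z_k-y_k)^2\le25\sum_su(B_s)+\gamma/u_k\le1/100.\tag{12}$$

For a set $Z$ of leaves other than $o$, define
$$\varphi_Z(z)=z-\frac{\sum_{j\in Z:\,z_j>z}u_jy_j}{1+\sum_{j\in Z:\,z_j>z}u_j}.$$
The fraction is less than 1, while each $y_j$ lies in $[1,2]$. Adding leaves to the sums therefore increases the fraction, by at most twice their total weight. In particular, $\varphi_Z$ has slope 1 apart from upward jumps at the positions of the leaves of $Z$. Write $\varphi$ when $Z$ consists of all leaves other than $o$.

We prove the following for each group $B$, with parameters $\rho$ and $c$.

(a) The leaves of $B$ share a position $z_B$ that no other leaf has, and $h\ge c+1/2$ within $B$.

(b) $|\varphi(z_B)-c|\le\rho/8$.

We treat the groups in order of nonincreasing size. Fix $B$. Let $Z$ be the union of the groups already treated, and let $U$ be the union of the others, including $B$. Then $u(U)\le2\rho^{K-1}$, and so $|\varphi-\varphi_Z|\le4\rho^{K-1}$.

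*Step 2: $B$ is separated from the other groups.* Consider a treated group with parameters $\rho'\geq\rho$ and $c'$. By (a) and (b), both one-sided limits of $\varphi_Z$ at its position lie within
$$\rho'/8+4\rho^{K-1}+4\rho'^K\le\rho'/4$$
of $c'$. Also $|c-c'|\ge(\rho+\rho')/2$. So no jump of $\varphi_Z$ meets the interval of values $[c-\rho/2,c+\rho/2]$. Hence there is $z^*$ with
$$\varphi_Z(z^*+t)=c+t\qquad(|t|\le\rho/2),\tag{13}$$
and no leaf of $Z$ has its position within $\rho/2$ of $z^*$.

Let $k\in U$. By (a), the pairs joining $k$ to $Z\cup\{o\}$ cost $u_kF_k(z_k)$, where
$$F_k(z)=(y_k-z)^2+\sum_{j\in Z}u_j\big(y_j+y_k-\min\{z,z_j\}\big)^2.$$
By (12), each term of the sum is the square of a positive convex function. Thus $F_k(z)-z^2$ is convex. Away from the points $z_j$, the derivative $F_k'(z)$ is a positive multiple of $\varphi_Z(z)-y_k$. So $F_k$ is minimized at the point $z_k^*\in[y_k,y_k+1]$ where $\varphi_Z$ crosses $y_k$, and
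$$F_k(z_k)-F_k(z_k^*)\ge(z_k-z_k^*)^2.$$
Regrafting $\{k\}$ at $z_k^*$ gives
$$(z_k-z_k^*)^2\le25u(U)+\gamma/u_k\le50\rho^{K-1}+\rho^{3K}\le(\rho/40)^2.$$

For $k\in B$, this and (13) give $|z_k-z^*|\le\rho/20$. For $k\in U\setminus B$ we have $|y_k-c|\ge\rho/2$, so $|z_k^*-z^*|\ge\rho/2$. Therefore the interval
$$I=[z^*-\rho/4,\;z^*+\rho/4]$$
contains the positions of the leaves of $B$ and no others. Moreover, for $k\in B$,
$$|\varphi(z_k)-c|\le\rho/20+4\rho^{K-1}\le\rho/8.$$
So (b) will follow from (a).

*Step 3: $B$ stays together.* On $I$ we have $\varphi_{Z\cup(U\setminus B)}(z)=z-d$ for a constant $d$ with $|c+d-z^*|\le4\rho^{K-1}$. If $k\in B$ has position $z\in I$, the pairs joining it to leaves outside $B$ cost
$$u_k\big(V(z-y_k-d)^2+\mathrm{const}_k\big),\tag{14}$$
where $V\in[1,2]$ does not depend on $k$ or $z$.

Choose $k_0\in B$ with $u_{k_0}=\rho^K$. Let $B^\circ$ consist of $k_0$ and those $k\in B$ with $h_{kk_0}\ge c+1/2$. By (12), all positions in $B$ are below $c+1/2$. Hence all leaves of $B^\circ$ have the same position as $k_0$.

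Let $\bar y$ be the $u$-weighted mean of $y$ over $B^\circ$, and regraft $B$ at $\bar y+d\in I$. Within $B^\circ$ use the truncation of $h$ to $[2c,2c+4\rho^K]$, and give all other pairs in $B$ the height $2c$. The pairs within $B^\circ$ cost no more than before. By (14), neither do the pairs joining $B^\circ$ to the outside of $B$, taken together.

Now let $k\in B\setminus B^\circ$. Its cost (14) increases by at most $8u_k\rho^{2K}$, and its new pairs within $B$ cost at most $32u_k\rho^{3K}$. On the other hand, the old pair $\{k,k_0\}$ had residual at least $2c-(c+1/2)\ge1/2$, so it cost at least $u_k\rho^K/4$. Each such $k$ therefore saves at least
$$u_k\rho^K/8\ge m^{-2K}/8>\gamma.$$
Hence $B^\circ=B$, which proves (a).

*Step 4: conclusion.* By (b) and the monotonicity of $\varphi$, we have $z_{B_1}<z_{B_2}<\cdots$. With (a), this shows that every tree carrying $h$ has the clades $B_s$ and $\{o\}\cup B_s\cup B_{s+1}\cup\cdots$ for all $s$.

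Finally, regraft a group $B$ at $z_B$, using a height function that minimizes the cost of the pairs within $B$. This is allowed, since by truncation such a function has values at least $2c$. No other pair changes, so the restriction of $h$ to $B$ is within $\gamma$ of optimal. The substitution $h=2c+\rho^Kh'$ turns the cost on $B$ into $\rho^{4K}$ times the cost for $u',y'$. Thus $h'$ is within $\gamma\rho^{-4K}=|B|^{-4K}$ of optimal. By induction, every tree carrying $h$ agrees with $S$ on $B$. □

3.2. *From least squares to likelihood.* Constants now depend only on $Q$ and $\lambda$.

LEMMA 15. *Let $n\theta$ be sufficiently small. Let $\mu$ and $\mu'$ be mixtures of tree distributions in which every terminal edge satisfies $e^{-\kappa\mathbf l(i)}\le3\theta$. Then*
$$\mathrm{KL}(\mu\|\mu')=\frac\nu2\sum_{i<j}\big(\Gamma_{ij}(\mu)-\Gamma_{ij}(\mu')\big)^2+O((n\theta)^{4+2\sigma}).$$

PROOF. Write $\mu(x)=(1+f(x))\prod_i\pi_{x_i}$, and define $f'$ in the same way. For a single tree, let $\alpha_i$ be the random state at the neighbor of leaf $i$, and put $e_i=P_{\mathbf l(i)}(\alpha_i,x_i)/\pi_{x_i}-1$. Then $1+f(x)=\mathbf E\prod_i(1+e_i)$. We have $e_i=O(\theta)$, $\mathbf Ee_i=0$ and
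$$\mathbf Ee_ie_j=P_{d(i,j)}(x_i,x_j)/\pi_{x_j}-1.$$
Products of three or more of the $e_i$ contribute $O((n\theta)^3)$. By (2) and (3),
$$f(x)=\sum_{i<j}\Gamma_{ij}(\mu)\langle v(x_i),v(x_j)\rangle+O((n\theta)^{2+2\sigma}).$$
By linearity this also holds for mixtures.

Since $f,f'=O((n\theta)^2)$, Taylor's formula gives
$$\mathrm{KL}(\mu\|\mu')=\tfrac12\mathbf E_{\pi^n}(f-f')^2+O((n\theta)^6).$$
The functions $\langle v(x_i),v(x_j)\rangle$ are orthogonal in $L^2(\pi^n)$, each with squared norm $\nu$. The lemma follows. □

PROOF OF THEOREM 5. Label the leaves $0,1,\dots,m$, where $m=n-1$. Deleting leaf 0 identifies $\Omega$ with the rooted binary trees on $\{1,\dots,m\}$. Take $u$ and $y$ from Proposition 14 for $S$. Let $\mathrm{Cost}(T)$ be the least cost of a function carried by $T$. It is attained by a function with values in $[0,4]$, it is $O(1)$, and
$$\mathrm{Cost}(T)\ge\mathrm{Cost}(S)+m^{-4K}\qquad(T\ne S).\tag{15}$$

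Let $\delta=n^{-C_1}$ and $\theta=\delta^{C_2}$, where $C_1$ and $C_2$ are large constants. In particular, $u_i\ge\delta$. Put
$$\theta_0=\theta,\quad s_0=0,\qquad\theta_i=\theta\delta^5\sqrt{u_i},\quad s_i=\delta(1+\delta y_i)\quad(i\ge1).$$
Let $\zeta_1,\zeta_2$ have mean 0 and variance 1 under the weights $\lambda,1-\lambda$. Give every internal edge of $T_1$ and $T_2$ the length $\theta$, and define the terminal lengths by
$$e^{-\kappa\mathbf l_k(i)}=\theta_i(1+\zeta_ks_i).$$
These lengths lie in the required range and satisfy part 3. The mixture has
$$\Gamma_{ij}(\mathcal D)=\theta_i\theta_j\big(1+s_is_j+O(n\theta)\big),$$
and for $i,j\ge1$,
$$1+s_is_j=1+\delta^2+\delta^3(y_i+y_j)+O(\delta^4).\tag{16}$$

Now fix $T\in\Omega$. For lengths $\mathbf l$ on $T$, write $\Gamma_{ij}=\Gamma_{ij}(\mu_{T,\mathbf l})$. For $i,j\ge1$, define $g_i$ and $H_{ij}$ by
$$\Gamma_{0i}=\theta_0\theta_i\,g_i,\qquad\Gamma_{ij}=\theta_i\theta_j\,g_ig_jH_{ij}.$$
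By (3), $H_{ij}=\theta^2e^{2\kappa t}$, where $t$ is the distance from leaf 0 to the last common ancestor of $i$ and $j$. So $T$ carries $H$.

Call $\mathbf l$ *tame* if $\Gamma_{ij}/(\theta_i\theta_j)\in[1/2,2]$ for all $0\le i<j\le m$. Tame lengths are $O(\log n)$. For each leaf $i$ there are leaves $j,k$ with $e^{-2\kappa\mathbf l(i)}=\Gamma_{ij}\Gamma_{ik}/\Gamma_{jk}$, and for tame lengths this is at most $8\theta^2$. Thus Lemma 15 applies. If $C_2$ is large, then for tame $\mathbf l$,
$$\mathrm{KL}(\mathcal D\|\mu_{T,\mathbf l})=\frac\nu2\,\theta^4\delta^{20}\big(\Phi(\mathbf l)+O(\delta^7)\big),\tag{17}$$
where
$$\Phi(\mathbf l)=\delta^{-10}\sum_{i\ge1}u_i(g_i-1)^2+\sum_{1\le i<j}u_iu_j\,(g_ig_jH_{ij}-1-s_is_j)^2.$$

Only tame lengths matter. Indeed, the star with $e^{-\kappa\mathbf l(i)}=\theta_i$ is tame and has $\Phi=O(\delta^4)$. By (17) and Pinsker's inequality, any $\mathbf l$ that fits at least as well has $|\Gamma_{ij}-\Gamma_{ij}(\mathcal D)|=O(\theta^2\delta^{12})$. Since $\theta_i\theta_j\ge\theta^2\delta^{11}$, such an $\mathbf l$ is tame.

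We claim that
$$\inf_{\mathbf l\text{ tame}}\Phi(\mathbf l)=\delta^6\big(\mathrm{Cost}(T)+O(\delta)\big).\tag{18}$$
For the upper bound, let $h$ attain $\mathrm{Cost}(T)$, and put $g_i=1$ and $H=1+\delta^2+\delta^3h$. To realize these values, place each internal vertex at distance $(2\kappa)^{-1}\log(H/\theta^2)$ from leaf 0, using the value of $H$ at that vertex. Place leaf $i$ at distance $\kappa^{-1}\log(1/(\theta\theta_i))$ from leaf 0. The resulting lengths are nonnegative and tame, and (16) gives the bound.

For the lower bound, we may assume $\Phi(\mathbf l)\le1$. Then $|g_i-1|\le\delta^5/\sqrt{u_i}\le\delta^4$, and $H_{ij}\le8$ by tameness. The tree $T$ carries $h=(H-1-\delta^2)/\delta^3$, and by (16),
$$g_ig_jH_{ij}-1-s_is_j=\delta^3(h_{ij}-y_i-y_j)+O(\delta^4).$$
Since $\sum u_i\le2$, the triangle inequality gives $\sqrt{\Phi(\mathbf l)}\ge\delta^3(\sqrt{\mathrm{Cost}(T)}-O(\delta))$. This proves (18).

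By (15), (17) and (18), if $C_1$ is large, then for some constant $C_3$ and all $T\ne S$,
$$L(S)-L(T)\ge\frac\nu2\,\theta^4\delta^{26}\big(m^{-4K}-O(\delta)\big)\ge n^{-C_3}.$$
Since $L(S)$ is a supremum over lengths that are $O(\log n)$, we may apply Lemma 12 with $\gamma=n^{-C_3}/4$. It gives $w(T)/w(S)\le e^{-2\gamma N}$ for all $T\neq S$. As $|\Omega|\le(2n)^n$, part 1 follows for large $C$.

For part 2, let $\mathcal D=\mu_{T_k,\mathbf l_k}$ and $T\ne T_k$. Some quartet $ij|i'j'$ of $T_k$ is resolved differently in $T$. The quantity
$$d(i,i')+d(j,j')-d(i,j)-d(i',j')$$
is at least $2\theta$ in $(T_k,\mathbf l_k)$, and at most 0 for any lengths on $T$. So one of these four distances differs by at least $\theta/2$ between the two trees. Every $\Gamma_{ij}(\mathcal D)$ is at least $n^{-O(1)}$, so (3) and Pinsker's inequality give $L(T_k,\mathbf l_k)-L(T)\ge n^{-O(1)}$. Lemma 12 completes the proof as before. □

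**4. Future directions.** Both constructions use generating trees whose internal edges are much shorter than their terminal edges. It would be interesting to know which trees remain possible when the internal edge lengths are bounded below independently of $n$.

Our fitted model ignores rate variation altogether. In practice one often fits a gamma distribution, which may match the first two moments of the true rate but not the higher ones. Is there a law like Theorem 3 in that setting?

Finally, we do not know whether polynomially many characters suffice when the two genes are proportional, or whether the mixing bound of Theorem 3 extends to chains that use only nearest-neighbor interchanges.
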